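# Stability Thresholds in Many-User MIMO Systems with Constant Steps and Delayed Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjusted exponential learning (AXL) is known to converge in Gaussian MIMO uplinks when its step size vanishes, yet it is run with a large constant step. We determine how large this step can be as the number $K$ of users tends to infinity. We assume fixed antenna numbers, noiseless feedback, a temperature $\tau=o(1/K)$, and static i.i.d. channels that are isotropic at the receiver and satisfy a moment condition.

The channel law enters through one number, the *loop gain* $\rho$. Take a step $\gamma$ with $\gamma\tau\in(0,1]$ fixed. If $\gamma\tau<2/(1+\rho)$, then with probability tending to one AXL converges from a channel-independent start, at a geometric rate independent of $K$. If $\gamma\tau>2/(1+\rho)$, then with probability tending to one it fails to converge from almost every start. A polynomial criterion extends this threshold to fixed delays.

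For Rayleigh channels with $N$ receive and $m$ transmit antennas, we express $\rho$ through two moments of the largest Wishart eigenvalue. In the same limit, undelayed simultaneous water-filling started from uniform power converges to the sum capacity if $\rho<1$, and eventually stays a constant below it if $\rho>1$. The first case holds whenever $N\ge4(m-1)$, and the constant 4 is sharp for large arrays.

**Key-words:** matrix exponential learning; simultaneous water-filling; multiple access channels; delays; Wishart matrices.

## 1 Introduction

The throughput of a multiple-antenna uplink depends on how the transmitters shape their signal covariances. In a large network, each user has to make this choice from its own channel and a broadcast of the aggregate covariance at the receiver. Since everyone reacts to the same broadcast, everyone may move into the same quiet directions at once, and the system may overshoot.

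Iterative water-filling avoids this by letting one user move at a time [2], so a sweep takes $K$ rounds. Simultaneous water-filling (SWF) lets all users move together. Its guarantees require weak interference [3], and conditions of this kind already fail in parallel multiple access channels [4]. The usual remedy is heavy damping, with weight $1/K$ [5] or by averaging over time [6].

Coucheney, Gaujal and Mertikopoulos [1] proposed AXL, a discounted form of matrix exponential learning [7], and proved that it converges with vanishing steps. Their experiments use a large constant step instead, and come close to capacity in one or two iterations for 10 to 100 users. Later theory does not cover this behavior. For instance, the constant-step guarantee of [8], which allows noisy feedback, brings the time-averaged sum rate within $\varepsilon$ of capacity after $O(K\varepsilon^{-2})$ iterations. The closest stability result we know is that of Bielawski et al. [9], who locate the threshold of the scalar analogue of AXL in two-route congestion games. An annealed version of the undamped matrix iteration has been studied numerically in quantum games [10].

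This leaves a natural question: *on random channels, how large a step can AXL take, how much delay can it then tolerate, and when is damping needed at all?*

We answer it in the many-user, low-temperature limit, for noiseless feedback and the channels described in Section 2. Theorem 1 gives the threshold in terms of a loop gain $\rho$. For Rayleigh channels, Theorem 5 shows that

$$\rho=\frac{N}{N^2-1}\left(\frac{\mathbb E\lambda_1^2}{\mathbb E\lambda_1}-m-N\right),$$

where $\lambda_1$ is the largest eigenvalue of $H^\dagger H$. Theorem 6 gives the limiting law of the capacity gap of undamped, undelayed updates started from uniform power. The first iterate is within order $1/K$ of capacity, and each later iteration multiplies the gap by $\rho^2$. Apparent convergence in one step therefore occurs even when the algorithm is unstable.

The proofs use the fact that many users beamform at the optimum, an observation that goes back to Rhee, Yu and Cioffi [11]. The loop gain measures how strongly their beams turn in response to the broadcast.

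## 2 System model

There are $K$ users with $m\ge2$ antennas each, and a receiver with $N\ge2$ antennas. User $k$ has a static $N\times m$ channel $H_k$ and chooses a covariance $Q_k\succeq0$ with $\operatorname{tr}Q_k=1$. A common transmit power is absorbed into the channels. The sum rate and the free energy are

$$\Phi(Q)=\log\det\Big(I+\sum\nolimits_kH_kQ_kH_k^\dagger\Big),\qquad F(Q)=\Phi(Q)-\tau\sum\nolimits_k\operatorname{tr}(Q_k\log Q_k).$$

We write $\Phi^*=\max\Phi$ for the sum capacity.

Put $X_k(t)=H_kQ_k(t)H_k^\dagger$. As in [1], the receiver measures user $k$ with a delay $d_k$:

$$W(t)=I+\sum\nolimits_kX_k(t-d_k).$$

With $g(Y)=e^Y/\operatorname{tr}e^Y$, the two algorithms are

$$Y_k(t+1)=(1-\gamma\tau)Y_k(t)+\gamma H_k^\dagger W(t)^{-1}H_k,\qquad Q_k(t)=g(Y_k(t)),\tag{AXL}$$

$$Q_k(t+1)=\arg\max_{Q\succeq0,\ \operatorname{tr}Q=1}\log\det\big(W(t)-X_k(t-d_k)+H_kQH_k^\dagger\big).\tag{SWF}$$

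The $H_k$ are independent copies of a random matrix $H$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $H^\dagger H$, and put

$$\ell=\lambda_1,\qquad\delta=\lambda_1-\lambda_2,\qquad\xi=\ell/\delta.$$

The values for user $k$ are denoted by $\ell_k,\delta_k,\xi_k$. We let $K\to\infty$ with the law of $H$ fixed, under the following assumptions.

- **(A1)** $UH$ has the law of $H$ for every unitary $U$, and $\mathbb E[H^\dagger H]\succ0$.
- **(A2)** $\delta>0$ almost surely, and $\mathbb E[\ell^2+(1+\ell)\xi^2]<\infty$.
- **(A3)** The delays $d_k\in\{0,\dots,D\}$ are deterministic and constant in time. The fraction of users with delay $d$ tends to $w_d$, and $w_D>0$.
- **(A4)** The initial data at times $-D,\dots,0$ (scores for AXL, covariances for SWF) are bounded, i.i.d. across users with a fixed law, and independent of the channels.
- **(A5)** For AXL, $\alpha=\gamma\tau\in(0,1]$ is fixed and $\theta=K\tau\to0$. For SWF we set $\alpha=1$.

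Uniform power allocation satisfies (A4). Under (A5), the maximizer of $F$ is asymptotically optimal, because its sum rate is at least $\Phi^*-\theta\log m$.

The mean beamforming power per receive antenna and the **loop gain** are

$$c=\frac{\mathbb E\ell}{N},\qquad\rho=\frac{2}{(N^2-1)c}\,\mathbb E\sum_{j\ge2}\frac{\lambda_1\lambda_j}{\lambda_1-\lambda_j}.\tag{1}$$

*Notation.* For Hermitian matrices, $\langle A,B\rangle=\operatorname{tr}AB$, $|A|$ is the Frobenius norm, and $A^\circ$ is the traceless part. We write $\operatorname{gap}(A)$ for the difference between the two largest eigenvalues, and $\Pi(A)$ for the projector onto the top eigenvector. "With high probability" (w.h.p.) means with probability tending to one as $K\to\infty$. Constants $C$ do not depend on $K$, $k$ or $t$. By (A2),

$$\max\nolimits_k\ell_k=o_P(\sqrt K),\qquad\max\nolimits_k\xi_k=o_P(\sqrt K).\tag{2}$$

## 3 The stability threshold

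Our main result reduces convergence to the location of the roots of

$$p(z)=z^{D+1}-(1-\alpha)z^D+\alpha\rho\sum_{d=0}^Dw_dz^{D-d}.$$

**Theorem 1.** *Assume (A1)–(A5).*

*(a) Suppose all roots of $p$ have modulus less than 1. There are $C$ and $r<1$, independent of $K$, such that w.h.p. the iterates converge to a profile $Q^*$ and*

$$|\Phi(Q(t))-\Phi(Q^*)|\le Cr^t\qquad\text{for all }t\ge1.$$

*The limit maximizes $F$ for AXL, and maximizes $\Phi$ for SWF.*

*(b) Suppose $p$ has a root of modulus greater than 1. Then, w.h.p. over the channels, the initial scores from which the AXL covariances converge form a Lebesgue null set.*

For initial scores with a density, the probability that AXL converges thus tends to 1 in case (a) and to 0 in case (b). Polynomials such as $p$ are classical in the theory of delay equations [12], and the criterion is easy to apply.

**Corollary 2.** *(i) Without delays, case (a) holds if $\alpha<2/(1+\rho)$ and case (b) holds if $\alpha>2/(1+\rho)$.*

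*(ii) If $\rho<1$, case (a) holds for every $\alpha\in(0,1]$ and every delay profile.*

*(iii) If $\rho>1$, then for every $\alpha\in(0,1]$, case (b) holds for all sufficiently large common delays.*

*Proof.* In (i), the only root is $1-\alpha(1+\rho)$. In (ii), $|z|\ge1$ implies $|z-1+\alpha|\ge\alpha>|\alpha\rho\sum_dw_dz^{-d}|$. In (iii), $p(e^{\zeta/D})\to\alpha(e^\zeta+\rho)$ locally uniformly as $D\to\infty$. The limit vanishes at $\log\rho+i\pi$, so Hurwitz's theorem gives a root of $p$ outside the unit circle. ∎

### 3.1 Reduction to the receiver

Let $M(t)=W(t)/K$, and define

$$S(0)=0,\qquad S(t+1)=(1-\alpha)S(t)+\alpha M(t)^{-1}.\tag{3}$$

For AXL, induction gives $Y_k(t)=(1-\alpha)^tY_k(0)+H_k^\dagger S(t)H_k/\theta$. Hence $X_k(t)=G_k(S(t),(1-\alpha)^t)$, where

$$G_k(S,a)=H_k\,g\big(aY_k(0)+H_k^\dagger SH_k/\theta\big)H_k^\dagger.$$

For SWF we use instead the zero-temperature response

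$$G_k(S,a)=G_k^0(S)=H_k\Pi(H_k^\dagger SH_k)H_k^\dagger.$$

This is the gradient of the convex function $\varphi_k(S)=\lambda_{\max}(H_k^\dagger SH_k)$. In both cases, put

$$T_d(S,a)=\frac1K\sum_{k:\,d_k=d}G_k(S,a).$$

Given $0<s_-<s_+$, consider the convex tube

$$\mathcal T_R=\{sI+x:\ s_-\le s\le s_+,\ \operatorname{tr}x=0,\ |x|\le R/\sqrt K\}.$$

Theorem 1 rests on two intermediate results. The first, proved in the appendix, shows that the population responds almost linearly inside the tube, however small the temperature is. Primes denote derivatives in $S$.

**Proposition 3.** *Fix $R$. For either response, the following hold uniformly over $S=sI+x\in\mathcal T_R$ and $a\in[0,1]$, with $C$ independent of $R$.*

*(i) W.h.p., for all $k$, $\operatorname{gap}(H_k^\dagger SH_k)\ge s_-\delta_k/2$ and*

$$\|G_k'\|\le C\ell_k\xi_k,\qquad\|G_k''\|\le C\ell_k\xi_k^2,\qquad|\partial_aG_k|\le C\ell_k.$$

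*(ii) $T_d'(S,a)[E]=(w_dc\rho/s)E^\circ+o_P(1)|E|$.*

*(iii) $T_d(S,a)=w_dcI+o_P(1)$, and $\sup_{s,a}|T_d(sI,a)^\circ|=O_P(K^{-1/2})$.*

**Lemma 4.** *Suppose all roots of $p$ have modulus less than 1. There are $\eta>0$, $r_0<1$ and a norm on windows $\mathbf u(t)=(u(t-D),\dots,u(t))$ of Hermitian matrices such that*

$$\Big|u(t+1)-(1-\alpha)u(t)+\alpha\rho\sum\nolimits_dw_du(t-d)^\circ\Big|\le\eta\max_d|u(t-d)|+e$$

*implies $\|\mathbf u(t+1)\|\le r_0\|\mathbf u(t)\|+Ce$.*

*Proof.* The unperturbed window map has eigenvalues in $\{0,1-\alpha\}$ on multiples of $I$, and the roots of $p$ on traceless matrices. It is therefore a strict contraction in some norm. Take $\eta$ small. ∎

SWF needs one more observation, because each user removes its own signal. User $k$ responds to

$$S_k(t+1)=\big(M(t)-X_k(t-d_k)/K\big)^{-1}.$$

If $S(t)\in\mathcal T_R$, then (2) gives, uniformly in $k$,

$$S_k(t)=S(t)+O(\ell_k/K)=S(t)+o_P(K^{-1/2}).\tag{4}$$

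So $S_k(t)$ lies in a slightly larger tube. Water-filling uses only the top mode when the two largest eigenvalues $\nu_1,\nu_2$ of $H_k^\dagger S_k(t)H_k/K$ satisfy $\nu_1-\nu_2\ge\nu_1\nu_2$. Here $\nu_1-\nu_2\ge\delta_k/(CK)$, $\nu_1\nu_2\le C\ell_k^2/K^2$, and $\max_k\ell_k\xi_k=o_P(K)$. Thus, w.h.p.,

$$X_k(t)=G_k^0(S_k(t))\quad\text{for all }k,\text{ whenever }S(t)\in\mathcal T_R.\tag{5}$$

### 3.2 Convergence

*Proof of Theorem 1(a).* Let $c_0=\lambda_{\min}(\mathbb EH^\dagger H)/N$, $s_-=\alpha/(2c)$ and $s_+=2/c_0$. Write

$$S(t)=s(t)I+x(t),\qquad\omega(t)=\frac{\operatorname{tr}M(t)}N,\qquad Z_d(t)=\frac1K\sum_{k:\,d_k=d}X_k(t),$$

with $x(t)$ traceless. Then $M(t)=I/K+\sum_dZ_d(t-d)$. The $o_P$ terms below are uniform in time, since they are bounded by suprema over the tube.

*Step 1: the orbit stays in the tube.* For $n\le0$, (A1) and (A4) show that $\mathbb EX_k(n)$ is a multiple of $I$ between $c_0I$ and $cI$. Hence $Z_d(n)^\circ=O_P(K^{-1/2})$. Choose $L_K\ge1$ with $L_K=O_P(1)$ such that $L_K/\sqrt K$ bounds these traceless parts and the suprema in Proposition 3(iii). This choice does not involve $R$.

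Suppose $S(1),\dots,S(t)\in\mathcal T_R$. By Proposition 3, together with (4) and (5) for SWF, we have w.h.p., for $1\le n\le t$,

$$Z_d(n)=w_dcI+o_P(1),\qquad\Big|Z_d(n)^\circ-\frac{w_dc\rho}{s(n)}x(n)\Big|\le\frac{2L_K}{\sqrt K}.$$

So $\omega(t)$ is within $o_P(1)$ of the interval $[c_0,c]$, and $\omega(t)=c+o_P(1)$ if $t>D$. Substituting $M^{-1}=I/\omega-M^\circ/\omega^2+O(|M^\circ|^2)$ into (3) gives

$$s(t+1)=(1-\alpha)s(t)+\alpha/\omega(t)+o_P(1),\tag{6}$$

$$x(t+1)=(1-\alpha)x(t)-\alpha\rho\sum_{d<t}\frac{w_dc}{\omega(t)^2s(t-d)}\,x(t-d)+O\Big(\frac{L_K}{\sqrt K}\Big).\tag{7}$$

Equation (6) keeps $s(t+1)$ in $[s_-,s_+]$. It also brings $s(t)$ within any prescribed distance of $1/c$ after a time that depends on neither $K$ nor $R$. There is therefore a fixed $t_0$ after which (7) satisfies the hypothesis of Lemma 4. Before $t_0$, the coefficients in (7) are bounded. Together these facts give

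$$|x(t+1)|\le C_1L_K/\sqrt K,$$

with $C_1$ independent of $t$ and $R$. The induction closes on the event $C_1L_K\le R$. So the whole orbit lies in $\mathcal T_R$, with probability arbitrarily close to one when $R$ and then $K$ are large.

*Step 2: the increments decay.* Put $\Delta(t)=S(t+1)-S(t)$. By (3),

$$\Delta(t+1)=(1-\alpha)\Delta(t)-\alpha M(t+1)^{-1}\big(M(t+1)-M(t)\big)M(t)^{-1}.\tag{8}$$

For AXL, integrate Proposition 3(ii) along the segments joining consecutive iterates, and use the bound on $\partial_aG_k$. After increasing $t_0$, (8) satisfies the hypothesis of Lemma 4 with $e=C(1-\alpha)^{t-D}$. Hence $|\Delta(t)|\le Cr^t$ for some $r<1$.

For SWF, let $q(t)=\max_k|S_k(t+1)-S_k(t)-\Delta(t)|$. Proposition 3(i), (4) and (5) give

$$|X_k(t+1)-X_k(t)|\le C\ell_k\xi_k\big(|\Delta(t)|+q(t)\big),\tag{9}$$

$$\big|Z_d(t+1)-Z_d(t)-T_d(S(t+1))+T_d(S(t))\big|\le Cq(t)+o_P(1)|\Delta(t)|.$$

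Thus Lemma 4 applies with $e=C\max_dq(t-d)$.

The increment $S_k(t+2)-S_k(t+1)$ obeys the same resolvent identity as (8), with two changes. The outer factors change by $o_P(1)$, by (4). The middle factor changes by $K^{-1}$ times an increment of $X_k$. By (9) and (2),

$$q(t+1)\le o_P(1)\max_d\big(|\Delta(t-d)|+q(t-d)\big).$$

Let $U(t)$ be the window norm of $\Delta$, and let $\bar q(t)=\max_d2^{-d}q(t-d)$. For $t\ge t_0$ we have shown

$$U(t+1)\le r_0U(t)+C_2\bar q(t),\qquad\bar q(t+1)\le\tfrac12\bar q(t)+o_P(1)\big(U(t)+\bar q(t)\big).$$

So $U+4C_2\bar q$ contracts by the factor $\max(r_0,3/4)+o_P(1)$.

*Step 3: the limit.* For both algorithms, the covariances converge and $K^{-1}\sum_k|X_k(t+1)-X_k(t)|\le Cr^t$, with $C$ and $r$ independent of $R$. For $t\ge1$ we have $I/K+\sum_dZ_d(t)=cI+o_P(1)$, and $\log\det$ is Lipschitz near $cI$. This gives the stated rate.

The AXL limit satisfies $Q_k=g(H_k^\dagger W^{-1}H_k/\tau)$, which is the optimality condition for the strictly concave function $F$. The SWF limit is optimal in each user's variable, so it satisfies the first-order conditions for the concave function $\Phi$. ∎

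### 3.3 Failure of convergence

We adapt the standard stable manifold argument (see [13]). The adaptation is needed because the update on the full score space can be singular.

*Proof of Theorem 1(b).* Note that $\rho>0$ in this case.

*Step 1: the rest point is unstable.* Let $Q^*$ maximize $F$, and let $S^*=K(I+\sum_kH_kQ_k^*H_k^\dagger)^{-1}$. These objects do not depend on the step or on the delays. Apply the proof of part (a) with no delays, zero initial scores, and $\alpha$ replaced by $1/(1+\rho)$. It shows that $S^*=I/c+o_P(1)$ and $(S^*)^\circ=O_P(K^{-1/2})$.

Return to the given step and delays. Fix arbitrary scores $\bar Y_k(n)$ for $-D\le n\le0$, and put $\bar Y_k(t)=(1-\alpha)^t\bar Y_k(0)$ for $t>0$. Consider initial scores of the form

$$Y_k(n)=\bar Y_k(n)+H_k^\dagger S(n)H_k/\theta,\tag{10}$$

where $S(-D),\dots,S(0)$ are now free Hermitian matrices. The form (10) persists for all times, with $S$ following the recursion in (3).

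The windows of $S$ therefore evolve under real-analytic maps $\Psi_t$. These converge, locally in $C^1$, to the map $\Psi$ obtained for $\bar Y=0$. By Proposition 3(ii), the Jacobian $J$ of $\Psi$ at the constant window $S^*$ converges in probability to the linear map of Lemma 4. So w.h.p. $J$ has an eigenvalue of modulus greater than 1.

*Step 2: preimages of null sets are null.* Suppose that $H_k^\dagger EH_k$ is a multiple of $I$ for every user with delay $D$. At zero temperature, $T_D'(I)$ then annihilates both $E$ and $I$. Proposition 3(ii) forces $E^\circ=0$, and $\delta_k>0$ then forces $E=0$. This holds w.h.p. for all $E$ at once.

The derivative $g'$ is the Hessian of $\log\operatorname{tr}\exp$. It is positive semidefinite, with kernel $\mathbb RI$. Hence the derivative of $Z_D$ with respect to $S$ is positive definite everywhere.

If $D\ge1$ or $\alpha=1$, it follows that $\Psi_t$ has an invertible Jacobian everywhere. If $D=0$ and $\alpha<1$, Lemma 7 in the appendix shows that the Jacobian at $sI$ tends to $(1-\alpha)\,\mathrm{id}$ as $s\to\infty$. By analyticity, it is then invertible almost everywhere. In either case, preimages of null sets under $\Psi_t$ are null.

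*Step 3: convergent orbits form a null set.* Fix channels with these properties. If the covariances converge, their limit satisfies the optimality condition for $F$, so $S(t)\to S^*$.

Split the window space as $\mathcal E^+\oplus\mathcal E^0$, according to whether the eigenvalues of $J$ have modulus greater than 1 or not. In suitable norms, $J$ expands $\mathcal E^+$ by at least $b$ and $\mathcal E^0$ by at most $b'$, where $1<b'<b$. In a small ball around the rest point and for large $t$, the maps $\Psi_t$ therefore preserve the cone of differences whose $\mathcal E^+$ component dominates. They also expand these differences by a fixed factor greater than 1.

Consequently, the points whose orbits stay in the ball from such a time onward meet each translate of $\mathcal E^+$ at most once. They form a null set. By Step 2 and a countable union, the convergent initial windows form a null set as well. This holds for every $\bar Y$ in (10), and Fubini's theorem completes the proof. ∎

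## 4 Rayleigh channels

In this section $H$ has independent $\mathcal{CN}(0,1)$ entries, and $\mu_j=\mathbb E\lambda_1^j$.

### 4.1 The loop gain in closed form

**Theorem 5.** *Rayleigh channels with $m,N\ge2$ satisfy (A1) and (A2), and*

$$\rho=\frac N{N^2-1}\Big(\frac{\mu_2}{\mu_1}-m-N\Big)<2\sqrt{\frac{m-1}N}.\tag{11}$$

*If $m,N\to\infty$ with $m/N\to\beta\in(0,\infty)$, then $\rho\to2\sqrt\beta$. If $N=2$, then*

$$\rho=\frac23\,\frac{(m-1)b_m}{1+b_m},\qquad b_m=\frac2{4^m}\binom{2m}m,$$

*so that $\rho<1$ for $m\le5$ and $\rho>1$ for $m\ge6$.*

**Remark.** In the setting of Theorem 1, this gives two design rules. If $N\ge4(m-1)$, no damping is needed for any fixed delay profile. If $m\le N$ and there are no delays, the step $\gamma=2/(3\tau)$ is safe. The constant 4 cannot be lowered, since $\rho>1$ for large arrays with $\beta>1/4$.

*Proof.* Assumption (A1) is clear. With $n=\min(m,N)$, the ordered nonzero eigenvalues have the Laguerre density

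$$f\propto\prod_{i<j\le n}(\lambda_i-\lambda_j)^2\prod_{i\le n}\lambda_i^{|m-N|}e^{-\lambda_i}.$$

The factor $(\lambda_1-\lambda_2)^2$ gives (A2), and also $\mathbb E\delta^{-2}<\infty$.

Since $f$ vanishes at $\lambda_1=\lambda_2$, we have $\int\partial_{\lambda_1}(\lambda_1^2f)=0$. That is,

$$\mathbb E\Big[(2+|m-N|)\lambda_1-\lambda_1^2+2\sum_{j=2}^n\frac{\lambda_1^2}{\lambda_1-\lambda_j}\Big]=0.$$

Writing $\lambda_1^2/(\lambda_1-\lambda_j)=\lambda_1+\lambda_1\lambda_j/(\lambda_1-\lambda_j)$ gives

$$2\,\mathbb E\sum_{j\ge2}\frac{\lambda_1\lambda_j}{\lambda_1-\lambda_j}=\mu_2-(m+N)\mu_1.$$

With (1), this is the identity in (11).

As a function of standard real Gaussian coordinates, $\lambda_1$ is even and $|\nabla\lambda_1|^2=2\lambda_1$. Its Hermite expansion has no linear term, so

$$\operatorname{Var}\lambda_1\le\tfrac12\mathbb E|\nabla\lambda_1|^2=\mu_1,\qquad\text{and hence}\qquad\mu_1\le\mu_2/\mu_1\le\mu_1+1.\tag{12}$$

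When $m/N\to\beta$, it is classical that $\lambda_1/N\to(1+\sqrt\beta)^2$ in probability [15, Ch. 5]. By (12), $\mu_1/N$ has the same limit, and $\rho\to2\sqrt\beta$.

For the inequality, we use Johansson's identity [14, Prop. 1.4]: $\lambda_1$ has the law of the largest weight of an up-right path from $(1,1)$ to $(m,N)$, when the sites carry independent exponential weights of mean one. Join $j$ such rectangles corner to corner. Each shared corner has mean weight one, so

$$j\mu_1(m,N)-(j-1)\le\mu_1\big(j(m-1)+1,\ j(N-1)+1\big).$$

Dividing by $j$ and letting $j\to\infty$ gives $\mu_1\le1+(\sqrt{m-1}+\sqrt{N-1})^2$. By (12),

$$\rho\le\frac{2N\sqrt{(m-1)(N-1)}}{N^2-1}<2\sqrt{\frac{m-1}N},$$

where the last step uses $N^3<(N+1)^2(N-1)$.

Finally, let $N=2$. The sum $\lambda_1+\lambda_2$ is Gamma$(2m)$. It is independent of $h=(\lambda_1-\lambda_2)/(\lambda_1+\lambda_2)$, whose density on $[0,1]$ is proportional to $h^2(1-h^2)^{m-2}$. Thus $\mathbb Eh=b_m$ and $\mathbb Eh^2=3/(2m+1)$, which give

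$$\mu_1=m(1+b_m),\qquad\mu_2=m(m+2)+m(2m+1)b_m.$$

The formula for $\rho$ follows. It increases with $m$, because $(m-1)b_m$ increases and $b_m$ decreases. Its values at $m=5$ and $m=6$ are $168/191$ and $770/743$. ∎

### 4.2 Undamped updates

Theorem 1(b) does not cover SWF, and it says nothing about any particular start. The next result treats undamped updates from the usual start.

**Theorem 6.** *Consider Rayleigh channels with fixed $m,N\ge2$, no delays, and $Q_k(0)=I/m$. Run either SWF, or AXL with $\gamma=1/\tau$ and $\tau\le K^{-2}$.*

*(a) For each fixed $t\ge1$, as $K\to\infty$,*

$$K\big(\Phi^*-\Phi(Q(t))\big)\ \xrightarrow{d}\ \tfrac12\sigma^2(1+\rho)\,\rho^{2t-1}\chi^2_{N^2-1},$$

*where*

$$\sigma^2=\frac{N\mu_2}{(N+1)(1+\rho)^2\mu_1^2}-\frac1m>0.$$

*The convergence is joint over finitely many $t$, with the same chi-squared variable.*

*(b) If $\rho>1$, there are $\varepsilon_0>0$ and $C$, depending only on $m$ and $N$, such that w.h.p.*

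$$\Phi(Q(t))\le\Phi^*-\varepsilon_0\qquad\text{for all }t\ge C\log K.$$

**Remark.** For $m=N=2$ we get $\rho=2/7$ and $\sigma^2=5/486$. The limit law at $t=1$ then has mean $5/882$, so one iteration leaves a gap of about $0.006/K$ nats. With two receive antennas and many users, Theorems 1, 5 and 6 show that SWF from uniform power converges w.h.p. for up to five transmit antennas, and fails w.h.p. for six or more.

*Proof of (a).* For $S\succ0$, let $y(S)=NS/\operatorname{tr}S-I$, and put $y_t=y(S(t))$. Define

$$A_k=\frac{(H_kH_k^\dagger)^\circ}m,\qquad B_k=\frac{G_k^0(I)^\circ}c.$$

These have mean zero, so their averages $\bar A$ and $\bar B$ are $O_P(K^{-1/2})$.

Since $\mathbb E\delta^{-2}<\infty$, w.h.p. $\min_k\delta_k\ge K^{-1/2}$. For AXL we have $\theta\le1/K$, so Lemma 7 shows that $G_k-G_k^0=O(\ell_ke^{-\sqrt K/C})$ in the tube. Up to this negligible error, (4) and (5) describe both algorithms, with $S_k=S$ for AXL.

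We have $y_1=-\bar A+o_P(K^{-1/2})$. By Proposition 3 and induction on $t$,

$$y(M(t))=\bar B+\rho y_t+o_P(K^{-1/2}),\qquad y_{t+1}=-\bar B-\rho y_t+o_P(K^{-1/2}).\tag{13}$$

With $y_*=-\bar B/(1+\rho)$, this gives

$$y_t-y_*=(-\rho)^{t-1}\Big(\frac{\bar B}{1+\rho}-\bar A\Big)+o_P(K^{-1/2}).\tag{14}$$

Next we expand the sum rate. The operator $(G_k^0)'(S)$ is symmetric, and it annihilates $S$ because $G_k^0$ is scale invariant. Hence

$$\operatorname{tr}G_k^0(I+E)=\ell_k-\int_0^1h\,\big\langle E,(G_k^0)'(I+hE)[E]\big\rangle\,dh.$$

Apply this with $E=y_t+o_P(K^{-1/2})$ and average over $k$. Proposition 3(i) and (ii) give

$$\operatorname{tr}M(t)=\frac1K\Big(N+\sum\nolimits_k\ell_k\Big)-\tfrac12c\rho|y_t|^2+o_P(1/K).$$

Now use $\log\det M=N\log(\operatorname{tr}M/N)+\log\det(I+y(M))$. With $\Phi_0=N\log(1+\sum_k\ell_k/N)$, we obtain

$$\Phi(Q(t))=\Phi_0-\tfrac12\rho|y_t|^2-\tfrac12|\bar B+\rho y_t|^2+o_P(1/K).\tag{15}$$

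The same expansion, with $y_*$ in place of $y_t$, holds for the feasible profile $\Pi(H_k^\dagger(I+y_*)H_k)$. This bounds $\Phi^*$ from below.

For an upper bound, let $\psi_K=K^{-1}\sum_k\varphi_k$. For every feasible profile and every $S=I+y\succ0$ with $y$ traceless,

$$\log\det M\le N\log\frac{\langle S,M\rangle}N-\log\det S,\qquad\langle S,M\rangle\le\frac NK+\psi_K(S).$$

Expanding at $y=y_*$ by Proposition 3 gives

$$\Phi^*\le\Phi_0+\langle\bar B,y_*\rangle+\tfrac12(1+\rho)|y_*|^2+o_P(1/K).$$

The two bounds agree, so

$$\Phi^*=\Phi_0-\frac{|\bar B|^2}{2(1+\rho)}+o_P(1/K).\tag{16}$$

Subtracting (15) from (16) yields

$$\Phi^*-\Phi(Q(t))=\tfrac12\rho(1+\rho)|y_t-y_*|^2+o_P(1/K).$$

By the central limit theorem and unitary invariance, $\sqrt K(\bar B/(1+\rho)-\bar A)$ tends to an isotropic Gaussian on the $(N^2-1)$-dimensional space of traceless Hermitian matrices. Its variance is determined by

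$$\mathbb E|A_1|^2=\frac{N^2-1}m,\qquad\mathbb E|B_1|^2=\frac{N(N-1)\mu_2}{\mu_1^2},$$

$$\mathbb E\langle A_1,B_1\rangle=\frac{\mu_2-(mN+1)\mu_1/N}{mc}=\frac{(N^2-1)(1+\rho)}m.$$

The last line uses (11) and the fact that $\operatorname{tr}HH^\dagger$ is Gamma$(mN)$ and independent of $\ell/\operatorname{tr}HH^\dagger$. The variance per coordinate is therefore $\sigma^2$. It is positive, because $B_1=(1+\rho)A_1$ almost surely would make $\lambda_2/\lambda_1$ constant. Together with (14), this proves (a). ∎

*Proof of (b).* We show that $z_t=|y(M(t))|$ grows to a fixed size and can never fall back.

*Step 1: the orbit stays well conditioned.* W.h.p., $M(t)\preceq CI$ for all $t$, and $M(0)\succeq I/2$. Suppose $M(t)\succeq I/2$, and put $S=M(t)^{-1}$ and $Z=M(t+1)-I/K$.

For SWF, first-order optimality shows that $X_k(t+1)$ maximizes $\langle\tilde S_k,\cdot\rangle$ over the feasible contributions of user $k$, where

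$$\tilde S_k=\big(M(t)+(X_k(t+1)-X_k(t))/K\big)^{-1}=S+O(\ell_k/K).$$

So $\langle S,X_k(t+1)\rangle\ge\varphi_k(S)-C\ell_k^2/K$. For AXL, the same bound holds with error $\theta\log m$. In both cases, w.h.p.,

$$\langle S,Z\rangle\ge\psi_K(S)-C/K,\qquad\langle S',Z\rangle\le\psi_K(S')\quad\text{for all Hermitian }S'.\tag{17}$$

The functions $\psi_K$ converge in probability, locally uniformly, to $\psi=\mathbb E\varphi_1$. This convex function is $C^1$ on the positive definite cone, since the top eigenvalue of $H^\dagger SH$ is almost surely simple. Taking $S'$ close to $S$ in (17) shows that $Z=\nabla\psi(S)+o_P(1)$, uniformly over the compact set in which $S$ lies.

We claim that $\nabla\psi(S)\succeq I$. By unitary invariance we may take $S$ diagonal, and $\nabla\psi(S)$ is then diagonal too. Its $i$-th entry is $\mathbb E|h_i^\dagger v|^2$, where $h_i^\dagger$ is row $i$ of $H$ and $v$ is the top unit eigenvector of $\sum_jS_{jj}h_jh_j^\dagger$. Let $v'$ be a top unit eigenvector of this sum with term $i$ removed. Comparing the two maximizations gives $|h_i^\dagger v|\ge|h_i^\dagger v'|$. Since $v'$ is independent of $h_i$, we have $\mathbb E|h_i^\dagger v'|^2=1$, and the claim follows.

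By induction, w.h.p. $I/2\preceq M(t)\preceq CI$ and (17) holds at all times.

*Step 2: a curvature bound at fixed scale.* Fix a small $\eta>0$. For traceless $y$, put $f(h)=\psi_K(I+hy)$, and let $f'$ be its right derivative. There is $\varepsilon>0$ such that w.h.p., for all $y$,

$$f'(h)\ge c\langle\bar B,y\rangle+c(\rho-\eta)h|y|^2\qquad\text{whenever }0\le h|y|\le\varepsilon.\tag{18}$$

Indeed, $f'(0)=c\langle\bar B,y\rangle$, and each user contributes nonnegatively to $f'(h)-f'(0)$ by convexity. We may therefore keep only the users with $\xi_k\le\Lambda$. For large $\Lambda$, their Hessians at $I$ contribute at least $c(\rho-\eta/2)|y|^2$, by (20) in the appendix and the law of large numbers. Within distance $1/(4\Lambda)$ of $I$, their third derivatives are at most $C\ell_k\Lambda^2$, by Lemma 7. A small $\varepsilon$ now gives (18).

*Step 3: growth.* Let $y=y(S)\ne0$. Rescale $S$ to $I+y$ in (17) and take $S'=I+hy$ with $0\le h<1$. Convexity gives

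$$(1-h)\langle y,Z\rangle\ge f(1)-f(h)-C/K\ge(1-h)f'(h)-C/K.$$

With $h=\min(1-\eta,\varepsilon/|y|)$, (18) yields

$$|Z^\circ|\ge c(\rho-\eta)\min\big((1-\eta)|y|,\varepsilon\big)-c|\bar B|-\frac C{\eta K|y|}.\tag{19}$$

On the compact set $I/2\preceq M\preceq CI$, we have $y(M^{-1})=-y(M)+O(|y(M)|^2)$, and $y(M^{-1})$ vanishes only where $y(M)$ does. Hence $|y|\ge(1-\eta)\min(z_t,\varepsilon_1)$ for some fixed $0<\varepsilon_1\le\min(\varepsilon,1)$. Also, w.h.p., $\operatorname{tr}M(t+1)/N\le(1+\eta)c$ for all $t$.

Choose $\eta$ so small that

$$\rho'=\frac{(\rho-\eta)(1-\eta)^2-2\eta}{1+\eta}>1.$$

Let $R$ be large. With probability arbitrarily close to one, each of the last two terms of (19) is at most $\eta c\min(z_t,\varepsilon_1)$ whenever $z_t\ge R/\sqrt K$. On this event, at all times,

$$z_t\ge R/\sqrt K\quad\Longrightarrow\quad z_{t+1}\ge\rho'\min(z_t,\varepsilon_1).$$

Since $\rho>1$ and $\sigma^2>0$, (13) and (14) show that $z_{t_1}\ge R/\sqrt K$ at some fixed time $t_1$, again with probability arbitrarily close to one. Neither $\rho'$ nor $\varepsilon_1$ depends on $R$ or $t_1$. Thus w.h.p. $z_t\ge\varepsilon_1$ for all $t\ge\log K/\log\rho'$.

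Finally, $\Phi(Q(t))\le\Phi_0+\log\det(I+y(M(t)))$. On traceless matrices, $\log\det(I+y)$ is strictly concave with maximum $0$ at $y=0$. It is therefore bounded above by a negative constant when $|y|\ge\varepsilon_1$. Since $\Phi^*=\Phi_0+o_P(1)$ by (16), the result follows. ∎

## 5 Conclusions

Under (A1)–(A5), the damping that AXL needs does not grow with the number of users. It is set by the loop gain $\rho$, which for Rayleigh channels depends only on the two array sizes. When $\rho<1$, undamped updates converge with any fixed delay profile. When $\rho>1$, the step must be reduced, and no fixed value of $\gamma\tau$ tolerates all delays.

These results are asymptotic in $K$, so they do not conflict with the failure of SWF reported in [1] for one realization with 25 users. They do not cover the critical case in which the largest root of $p$ has modulus one, nor noisy feedback, time-varying delays, or convergence from adversarial starts.

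## A Appendix: Linearization of the population response

We first bound the derivatives of the exponential map in terms of the spectral gap.

**Lemma 7.** *Let $A$ be an $m\times m$ Hermitian matrix with $\kappa=\operatorname{gap}(A)$. For $j=0,1,2$, with $C$ depending only on $m$,*

$$\|g^{(j)}(A)\|\le C(1+\kappa)^{-j},\qquad|g'(A)[A]|\le C.$$

*Moreover, $\|\Pi^{(j)}(A)\|\le C\kappa^{-j}$ if $\kappa>0$, and $\|(g-\Pi)^{(j)}(A)\|\le Ce^{-\kappa}$ if $\kappa\ge1$.*

*Proof.* Adding a multiple of $I$ changes nothing, so let $\lambda_{\max}(A)=0$ at the base point. The bound on $\Pi^{(j)}$ follows by differentiating the resolvent integral over the circle of radius $\kappa/2$ about $0$. For $\kappa\le1$, Duhamel's formula bounds the derivatives of $e^A$, and $\operatorname{tr}e^A\ge1$.

For $\kappa\ge1$, write locally $g=(\Pi+P)/(1+\operatorname{tr}P)$, where

$$P(A)=\frac{e^{-\lambda_{\max}(A)}}{2\pi i}\oint e^z(z-A)^{-1}dz.$$

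The contour bounds the union of the discs of radius $1/2$ about the other eigenvalues of the base point. On it, the resolvent is bounded and $|e^z|\le e^{1/2-\kappa}$. The first two derivatives of $\lambda_{\max}$ are bounded as well. Hence $\|P^{(j)}\|\le Ce^{-\kappa}$, which gives the remaining derivative bounds.

Finally, $g'(A)[A]=(A-\langle A,g(A)\rangle I)g(A)$, and $|x|e^x$ is bounded for $x\le0$. ∎

*Proof of Proposition 3.* (i) Weyl's inequality gives $\operatorname{gap}(H_k^\dagger SH_k)\ge s\delta_k-2\ell_k|x|$. By (2), this is w.h.p. at least $s_-\delta_k/2$ for all $k$. Let $A=aY_k(0)+H_k^\dagger SH_k/\theta$. Since the initial scores are bounded, $1+\operatorname{gap}(A)\ge\delta_k/(C\theta)$. Lemma 7 and the chain rule give

$$\|G_k^{(j)}\|\le C\ell_k(\ell_k/\theta)^j(\theta/\delta_k)^j=C\ell_k\xi_k^j,\qquad|\partial_aG_k|\le C\ell_k.$$

At zero temperature, use the bounds on $\Pi^{(j)}$. For $x=0$, all these bounds hold without any exceptional event.

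(ii) Let $u_j$ be the left singular vectors of $H$. Second-order eigenvalue perturbation gives

$$\big\langle E,(G^0)'(I)[E]\big\rangle=2\sum_{j\ge2,\ \lambda_j>0}\frac{\lambda_1\lambda_j}{\lambda_1-\lambda_j}\,|u_1^\dagger Eu_j|^2.$$

By (A1), we may average over a Haar rotation of the $u_j$. This replaces $|u_1^\dagger Eu_j|^2$ by $|E^\circ|^2/(N^2-1)$, so

$$\mathbb E\big[(G^0)'(I)[E]\,\big|\,\lambda_1,\dots,\lambda_m\big]=\frac2{N^2-1}\sum_{j\ge2}\frac{\lambda_1\lambda_j}{\lambda_1-\lambda_j}\,E^\circ.\tag{20}$$

The expectation of (20) is $c\rho E^\circ$. Since $(G^0)'(sI)=(G^0)'(I)/s$, the law of large numbers proves (ii) for $x=0$ at zero temperature.

At positive temperature and $x=0$, fix $H$ and let $\theta\to0$. Lemma 7 gives

$$\theta^{-1}g'(A)=\Pi'(\theta A)+O\big(\theta^{-1}e^{-s_-\delta/\theta}\big),\qquad\theta A\to sH^\dagger H.$$

So $\sup_{s,a}\|G'(sI,a)-(G^0)'(sI)\|\to0$. This supremum is dominated by the integrable variable $C\ell\xi$. Its mean therefore tends to zero, and its average over the users is $o_P(1)$.

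By (i), passing from $sI$ to $sI+x$ changes $T_d'$ by at most $C|x|K^{-1}\sum_k\ell_k\xi_k^2=o_P(1)$. This proves (ii).

(iii) The same argument, applied to $G$ in place of $G'$, proves the first claim, because $\mathbb EG^0(I)=cI$.

For the second claim, replacing $H$ by $UH$ conjugates $G(sI,a)$ by $U$. Hence $G(sI,a)^\circ$ has mean zero. Since $s\,\partial_sg(A)=g'(A)[A-aY(0)]$, Lemma 7 shows that $G(sI,a)$ is bounded by $C\ell$ and is $C\ell$-Lipschitz in $(s,a)$, uniformly in $\theta$.

We now use the following maximal inequality [16, Example 19.7 and Corollary 19.35]. Suppose centered random functions on a fixed bounded subset of $\mathbb R^2$ are bounded by $L$ and are $L$-Lipschitz. Then the sum of $n$ independent copies has expected supremum norm at most $C\sqrt{n\,\mathbb EL^2}$. Applying this entrywise with $L=C\ell$ gives $\sup_{s,a}|T_d(sI,a)^\circ|=O_P(K^{-1/2})$. ∎
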